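\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage{cite}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}
\allowdisplaybreaks

\begin{document}
\title{Inertial Bregman proximal alternating linearized minimization with unbounded memory: exact conditions for finite length}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
Guo and Zhao proved that the two-step inertial Bregman proximal alternating linearized minimization algorithm converges, under a Kurdyka--{\L}ojasiewicz (KL) hypothesis, when its inertial bounds satisfy $2(\alpha_1+\alpha_2)<\rho$. Here $\rho$ is the descent margin of the method without inertia. We let the inertial term use all previous steps, with coefficients of absolute value at most $\omega_i$ at lag $i$. We prove that all bounded runs on all KL problems have finite length if and only if
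$$2\sum_{i\ge1}\omega_i<\rho\qquad\text{and}\qquad\sum_{N\ge1}\Big(\frac1N\sum_{i\ge N}\omega_i^2\Big)^{1/2}<\infty .$$
The second condition follows from the first when $\omega$ is nonincreasing. In general it cannot be omitted, even for semi-algebraic problems. For a given schedule of coefficients we replace the first condition by a spectral one, which is weaker already for two steps and gives the exact threshold for every periodic schedule. We also obtain convergence rates. The proof uses no benefit function and applies the KL inequality only once in each dyadic block of iterations.

\vskip 0.4 true cm
\noindent{\bf Key words}: Nonconvex nonsmooth optimization; Proximal alternating linearized minimization; Inertia with unbounded memory; Bregman distance; Kurdyka--{\L}ojasiewicz property; Beurling algebra.

\section{Introduction}

Sparse recovery, matrix factorization and many other models in data analysis lead to the two-block problem
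\begin{equation}\label{MP}
\min_{x\in\R^l,\ y\in\R^m}L(x,y)=f(x)+Q(x,y)+g(y).
\end{equation}
Throughout, $f$ and $g$ are proper and lower semicontinuous, $Q$ is differentiable with a gradient that is Lipschitz on bounded sets, and $f$, $g$ and $L$ are bounded below. None of these functions need be convex.

Attouch, Bolte, Redont and Soubeyran \cite{ABRS} used the KL property to prove convergence of proximal alternating minimization for \eqref{MP}. Bolte, Sabach and Teboulle \cite{BST} linearized the coupling term, which gives the PALM algorithm
$$
\begin{cases}
x_{k+1}\in\argmin_x\{f(x)+\langle x,\nabla_xQ(x_k,y_k)\rangle+\frac{c_k}{2}\|x-x_k\|^2\},\\
y_{k+1}\in\argmin_y\{g(y)+\langle y,\nabla_yQ(x_{k+1},y_k)\rangle+\frac{c_k'}{2}\|y-y_k\|^2\}.
\end{cases}
$$
Polyak's heavy-ball term \cite{Polyak} was brought into this theory by Ochs et al.\ \cite{OCBP} for one block and by Pock and Sabach \cite{PS} for two. Inertial block methods with Bregman distances are studied in \cite{AHGP,HPGAP}. Liang, Fadili and Peyr\'e \cite{LFP} treated a forward--backward method with any fixed number of inertial terms, which may be negative. The abstract theorem of Ochs \cite{Ochs} likewise allows a fixed finite number of earlier steps.

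Building on \cite{ZDRW}, Guo and Zhao \cite{GZ} considered the two-step scheme
\begin{equation}\label{GZ}
\begin{cases}
\begin{aligned}
x_{k+1}\in\argmin_x\{&f(x)+\langle x,\nabla_xQ(x_k,y_k)\rangle+D_{\phi_1}(x,x_k)\\
&+\alpha_{1k}\langle x,x_{k-1}-x_k\rangle+\alpha_{2k}\langle x,x_{k-2}-x_{k-1}\rangle\},\\
y_{k+1}\in\argmin_y\{&g(y)+\langle y,\nabla_yQ(x_{k+1},y_k)\rangle+D_{\phi_2}(y,y_k)\\
&+\beta_{1k}\langle y,y_{k-1}-y_k\rangle+\beta_{2k}\langle y,y_{k-2}-y_{k-1}\rangle\},
\end{aligned}
\end{cases}
\end{equation}
with $\alpha_{ik},\beta_{ik}\in[0,\alpha_i]$. In their setting $\phi_i$ is $\theta_i$-strongly convex with Lipschitz gradient, $L_1^+$ and $L_2^+$ bound the Lipschitz constants of $\nabla_xQ(\cdot,y_k)$ and $\nabla_yQ(x_k,\cdot)$, and $\rho=\min_i(\theta_i-L_i^+)$. Their main theorem \cite[Theorem 3.1]{GZ} assumes that $L$ is coercive, that
\begin{equation}\label{GZcond}
2(\alpha_1+\alpha_2)<\rho,
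\end{equation}
and that the benefit function
\begin{equation}\label{H}
H(u,v,w)=L(u)+\tfrac{\alpha_1+\alpha_2}{2}\|u-v\|^2+\tfrac{\alpha_2}{2}\|v-w\|^2
\end{equation}
has the KL property at $(z^*,z^*,z^*)$ for some cluster point $z^*$. It concludes that the iterates have finite length and that their limit $z^*$ is critical. A stochastic version appears in \cite{GZD}. Recent work on Bregman methods, such as \cite{CFS}, admits kernels that are singular at the boundary of their domain; we do not pursue that direction.

The convergence theorems above concern memory of bounded depth. Methods that remember their whole past, for instance with polynomial forgetting \cite{OKL}, are outside their scope. The analogue of \eqref{H} then has unboundedly many arguments, and no finite-dimensional KL inequality applies to it. Lyapunov functions of this kind do show that gradients vanish, as in the work of Sun, Hannah and Yin \cite{SHY} on unbounded delays. In continuous time, Vergara and Zacher \cite{VZ} and Zacher \cite{Zacher} proved convergence under a {\L}ojasiewicz inequality for special classes of memory kernels that act as damping. We know of no finite-length theorem for general inertial terms of unbounded depth.

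In this paper we allow \eqref{GZ} to use all earlier steps, with real coefficients satisfying $|\alpha_{ik}|,|\beta_{ik}|\le\omega_i$, and prove the following.
\begin{itemize}
\item[(1)] The iterates have finite length under a spectral condition on the coefficients and the memory condition
\begin{equation}\label{mem}
\sum_{N\ge1}\Big(\frac1N\sum_{i\ge N}\omega_i^2\Big)^{1/2}<\infty
\end{equation}
(Theorem \ref{main}; rates are in Theorem \ref{rate}). This contains the theorem of \cite{GZ}. Every nonincreasing summable $\omega$ satisfies \eqref{mem}.
\item[(2)] The bounds $\omega$ that guarantee finite length on all KL problems are exactly those satisfying $2\sum_i\omega_i<\rho$ and \eqref{mem} (Theorem \ref{iff}). Thus the obvious extension of \eqref{GZcond} is insufficient. It fails even for a semi-algebraic problem in two scalar variables (Proposition \ref{semialg}).
\item[(3)] The spectral threshold is exact for every periodic schedule (Theorem \ref{periodic}). For the original scheme \eqref{GZ}, it admits nonnegative schedules up to four times as large as \eqref{GZcond} does (Remark \ref{compare}).
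\end{itemize}

Several ingredients have precedents. The one-step estimates are those of \cite{BST,GZ}. Condition \eqref{mem} defines the discrete form of a convolution algebra of Beurling \cite{Beurling}. It is an endpoint version of the condition $\int_t^\infty\|e\|^2=O(t^{-1-\delta})$ that Huang and Tak\'a\v{c} \cite{HT} impose on an external force $e$ in a gradient system. Estimating length from tails of the squared velocity is classical in that literature; see \cite{HJ}. Our spectral condition is in the spirit of the integral quadratic constraints of \cite{LRP}, and intermittent inertia is studied in \cite{IM}. Spirals and cycles are familiar obstructions to convergence \cite{AMA,GTD}. The main new step is Lemma \ref{key}, in which the force is generated by the very steps whose summability is in question.

Section 2 contains the preliminaries and this lemma. Section 3 states the algorithm and proves convergence. Section 4 gives the examples that show the conditions to be exact, and Section 5 concludes.

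\section{Preliminaries}

\subsection{Subdifferentials and Bregman distance}

We write $\|\cdot\|$ for the Euclidean norm, $t_+=\max\{t,0\}$, and $\iota_C$ for the indicator function of a set $C$. For a proper lower semicontinuous function $F$, $\partial F$ is the limiting subdifferential \cite{RW}, and $z$ is \emph{critical} if $0\in\partial F(z)$. We use three standard facts. Minimizers are critical. If $h$ is $C^1$, then $\partial(F+h)=\partial F+\nabla h$. If $w_k\in\partial F(z_k)$ and $(z_k,F(z_k),w_k)\to(z,F(z),w)$, then $w\in\partial F(z)$.

The Bregman distance of a differentiable convex function $\phi$ is
$$D_\phi(x,x')=\phi(x)-\phi(x')-\langle\nabla\phi(x'),x-x'\rangle .$$
It is at least $\frac\theta2\|x-x'\|^2$ when $\phi$ is $\theta$-strongly convex.

\subsection{The Kurdyka--{\L}ojasiewicz property}

\begin{definition}\label{KLdef}
A \emph{desingularizing function} is a continuous concave function $\varphi:[0,\eta_0)\to[0,\infty)$, $\eta_0>0$, that vanishes at $0$ and is $C^1$ on $(0,\eta_0)$ with $\varphi'>0$. A proper lower semicontinuous $F$ has the \emph{KL property} at $z^*\in\dom F$ if there are such a $\varphi$ and a neighborhood $U$ of $z^*$ with
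\begin{equation}\label{KL}
\varphi'(F(z)-F(z^*))\,\dist(0,\partial F(z))\ge1
\end{equation}
for all $z\in U$ such that $0<F(z)-F(z^*)<\eta_0$. If this holds at every $z^*\in\dom F$, we call $F$ a \emph{KL function}.
\end{definition}

Proper lower semicontinuous semi-algebraic functions are KL functions; see \cite{ABRS,BST}.

\begin{lemma}[{\cite[Lemma 6]{BST}}]\label{unif}
Suppose that $F$ is constant on a compact set $\Omega$ and has the KL property at each of its points. Then one function $\varphi$ and one neighborhood $U$ of $\Omega$ serve in Definition \ref{KLdef} for all $z^*\in\Omega$.
\end{lemma}

\subsection{Beurling's sequence space}

For a nonnegative sequence $u=(u_i)_{i\ge1}$, let $\|u\|_p$ be its $\ell^p$ norm and put
$$T_u(N)=\Big(\sum_{i\ge N}u_i^2\Big)^{1/2},\qquad\|u\|_\B=\sum_{n\ge0}2^{n/2}\,T_u(2^n).$$
The quantity $\|u\|_\B$ is monotone, positively homogeneous and subadditive in $u$, and a left shift of $u$ does not increase it. By Cauchy condensation, \eqref{mem} is equivalent to $\|\omega\|_\B<\infty$.

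\begin{lemma}\label{beur}
Let $B_n(u)=(\sum_{2^n\le i<2^{n+1}}u_i^2)^{1/2}$. Then
$$\|u\|_1\le\sum_{n\ge0}2^{n/2}B_n(u)\le\|u\|_\B\le4\sum_{n\ge0}2^{n/2}B_n(u).$$
If $u$ is nonincreasing, then $\|u\|_\B\le8\|u\|_1$.
\end{lemma}

\begin{proof}
The first inequality is Cauchy--Schwarz on each block. The other two follow from $B_n(u)\le T_u(2^n)\le\sum_{q\ge n}B_q(u)$ and $\sum_{n\le q}2^{n/2}\le4\cdot2^{q/2}$. For nonincreasing $u$ we have $2^{n/2}B_n(u)\le2^nu_{2^n}$ and $\sum_n2^nu_{2^n}\le2\|u\|_1$.
\end{proof}

\subsection{An abstract convergence result}

We first convert a desingularizing function into a summable sequence indexed by dyadic times.

\begin{lemma}\label{cn}
Let $\varphi$ be a desingularizing function, $0<\eta<\eta_0$ and $\varepsilon>0$. The numbers
$$c_n=\sup_{0<u\le\eta}\Big(\sqrt{2^nu}-\frac{\varepsilon2^n}{\varphi'(u)}\Big)_+,\qquad n\ge0,$$
satisfy $\sum_nc_n\le16\varphi(\eta)/\varepsilon$. If $\varphi(u)=cu^{1-\vartheta}$ with $\frac12<\vartheta<1$, then $c_n=O(2^{-n(1-\vartheta)/(2\vartheta-1)})$.
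\end{lemma}

\begin{proof}
Put $u_j=2^{-j}\eta$ for $j\ge1$, and let $c_{nj}$ be the same supremum taken over $[u_j,2u_j]$. Then $c_n\le\sum_jc_{nj}$ and $c_{nj}\le2^{n/2}\sqrt{2u_j}$. Since $\varphi'$ is nonincreasing, $c_{nj}=0$ unless $2^{n/2}<\sqrt{2u_j}\,\varphi'(u_j)/\varepsilon$. Summing a geometric series and using concavity, we get
$$\sum_nc_{nj}\le\frac{8u_j\varphi'(u_j)}{\varepsilon}\le\frac{16}{\varepsilon}\big(\varphi(u_j)-\varphi(u_{j+1})\big).$$
Summation over $j$ gives the first claim. In the power case, the expression in the supremum is positive only if $u\le C2^{-n/(2\vartheta-1)}$, with $C$ independent of $n$. Inserting this in $\sqrt{2^nu}$ gives the second claim.
\end{proof}

The next two conditions take the place of sufficient decrease and relative error.

\begin{Assumption}\label{abs}
Let $a,b>0$ and $\bar s\in\{1,2,\dots\}\cup\{\infty\}$. Let $\varphi$ be a desingularizing function and $0<\eta<\eta_0$. Let $\omega,e,\Delta$ be nonnegative sequences indexed by $k\ge1$ with $\|\omega\|_\B$, $\|e\|_\B$ and $\|\Delta\|_2$ finite, and let $F_s\le\eta$, $s\ge1$, be real numbers. We require:

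(H1) For every $s\ge1$,
$$a\sum_{k>s}\Delta_k^2\le F_s+\sum_{k>s}\Delta_k\Big(e_k+\sum_{j\le s}\omega_{k-j}\Delta_j\Big).$$

(H2) If $1\le s<\bar s$ and $F_s>0$, then $\varphi'(F_s)G_s\ge1$, where
$$G_s=b\Delta_s+e_s+\sum_{j<s}\omega_{s-j}\Delta_j .$$
\end{Assumption}

\begin{lemma}\label{key}
Let Assumption \ref{abs} hold.

{\rm(i)} There is a constant $C$, depending only on $a$, $b$ and $\omega$, such that
$$\sum_{k=1}^{\bar s}\Delta_k\le C\big(\|\Delta\|_2+\|e\|_\B+\varphi(\eta)\big).$$

{\rm(ii)} Suppose that $\bar s=\infty$, that $\varphi(u)=cu^{1-\vartheta}$ with $\frac12<\vartheta<1$, and that $\omega_i+e_i=O(i^{-\gamma})$ with $\gamma>1$. Then $\sum_{k\ge N}\Delta_k=O(N^{-\nu})$, where $\nu=\min\{\gamma-1,\frac{1-\vartheta}{2\vartheta-1}\}$.
\end{lemma}

\begin{proof}
Put
$$X_n=2^{n/2}T_\Delta(2^n),\quad W_n=2^{n/2}T_\omega(2^n),\quad E_n=2^{n/2}T_e(2^n),\quad\ell_n=\sum_{q<n}X_q .$$
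By Cauchy--Schwarz,
\begin{equation}\label{block}
\sum_{2^n\le k<2^{n+1}}\Delta_k\le X_n,\qquad\text{so}\qquad\sum_{k<2^n}\Delta_k\le\ell_n .
\end{equation}
Fix $N=2^n$ with $4N\le\bar s$, and write $T=T_\Delta(N)$. We shall bound $X_{n+2}$ by using (H1) and (H2) at one well-chosen index $s\in[2N,4N)$.

\emph{Step 1: the distant past.} For $k\ge2N$ let $h_k=e_k+\sum_{j<N}\omega_{k-j}\Delta_j$. Every lag in this sum exceeds $N$. Minkowski's inequality and \eqref{block} therefore give
\begin{equation}\label{far}
\Big(\sum_{k\ge2N}h_k^2\Big)^{1/2}\le R:=T_e(N)+\ell_nT_\omega(N).
\end{equation}
Set $Y_n=\sqrt N\,R=E_n+\ell_nW_n$.

\emph{Step 2: choice of $s$.} For $s\ge2N$ we have $G_s=b\Delta_s+\sum_{N\le j<s}\omega_{s-j}\Delta_j+h_s$. With $b'=b+\|\omega\|_1$, Young's convolution inequality yields
\begin{equation}\label{av1}
\sum_{2N\le s<4N}G_s^2\le(b'T+R)^2 .
\end{equation}
Let $\Phi_s=\sum_{N\le j\le s<k}\omega_{k-j}\Delta_j\Delta_k$. A pair $(j,k)$ with $k-j=i$ occurs in $\Phi_s$ for at most $\min\{i,2N\}$ indices $s\in[2N,4N)$. Moreover $\sum_{j\ge N}\Delta_j\Delta_{j+i}\le T^2$. Hence
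\begin{equation}\label{av2}
\sum_{2N\le s<4N}\Phi_s\le2N\sigma_nT^2,\qquad\sigma_n:=\sum_{i\ge1}\min\Big\{\frac{i}{2^{n+1}},1\Big\}\omega_i .
\end{equation}
Dominated convergence shows that $\sigma_n\to0$.

The interval $[2N,4N)$ contains $2N$ integers. By \eqref{av1}, fewer than $N$ of them satisfy $G_s^2>(b'T+R)^2/N$. By \eqref{av2}, fewer than $N$ satisfy $\Phi_s>2\sigma_nT^2$. Thus some $s\in[2N,4N)$ satisfies both
\begin{equation}\label{good}
NG_s\le b'X_n+Y_n\qquad\text{and}\qquad N\Phi_s\le2\sigma_nX_n^2 .
\end{equation}

\emph{Step 3: a recursion.} For this $s$, put $S=T_\Delta(s+1)$. By (H1) and \eqref{far}, $aS^2\le(F_s)_++\Phi_s+RS$. Consequently
$$S\le\sqrt{(F_s)_+/a}+\sqrt{\Phi_s/a}+R/a .$$
Let $\varepsilon\in(0,1]$, and let $c_n$ be as in Lemma \ref{cn}. Since $s<\bar s$, (H2) gives
$$\sqrt{N(F_s)_+}\le c_n+\varepsilon NG_s .$$
Since $s+1\le4N$, we also have $X_{n+2}\le2\sqrt N\,S$. Combining these three inequalities with \eqref{good}, we obtain
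$$X_{n+2}\le\frac{2}{\sqrt a}\big(\varepsilon b'+\sqrt{2\sigma_n}\big)X_n+C_0(c_n+Y_n),\qquad C_0=\frac2{\sqrt a}+\frac2a .$$
So for every $\kappa>0$ there are $\varepsilon$ and $n_0$, depending only on $\kappa,a,b,\omega$, such that
\begin{equation}\label{rec}
X_{n+2}\le\kappa X_n+C_0(c_n+E_n+\ell_nW_n)\qquad(n\ge n_0,\ 2^{n+2}\le\bar s).
\end{equation}

\emph{Step 4: proof of} (i). Take $\kappa=\frac14$, and enlarge $n_0$ so that $C_0\sum_{n\ge n_0}W_n\le\frac14$. This is possible because $\sum_nW_n=\|\omega\|_\B<\infty$. Let $p\ge0$ be an integer with $2^p\le\bar s$. Summing \eqref{rec} over $n_0\le n\le p-2$ and using $\ell_n\le\ell_{p+1}<\infty$, we find
$$\ell_{p+1}\le\sum_{n\le n_0+1}X_n+\frac12\ell_{p+1}+C_0\Big(\frac{16\varphi(\eta)}{\varepsilon}+\|e\|_\B\Big).$$
As $X_n\le2^{n/2}\|\Delta\|_2$, it follows that $\ell_{p+1}\le C(\|\Delta\|_2+\|e\|_\B+\varphi(\eta))$. If $\bar s$ is finite, choose $p$ with $2^p\le\bar s<2^{p+1}$; otherwise let $p\to\infty$. In both cases \eqref{block} gives (i).

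\emph{Step 5: proof of} (ii). By Step 4, $\ell_n$ is bounded. Also $W_n+E_n=O(2^{-n(\gamma-1)})$. Lemma \ref{cn} and \eqref{rec} with $\kappa=4^{-\nu}/2$ give
$$2^{\nu(n+2)}X_{n+2}\le\tfrac12\,2^{\nu n}X_n+O(1).$$
Hence $X_n=O(2^{-\nu n})$, and (ii) follows from \eqref{block}.
\end{proof}

\section{Inertial Bregman proximal alternating linearized minimization with unbounded memory}

Let $\phi_1:\R^l\to\R$ and $\phi_2:\R^m\to\R$ be differentiable and strongly convex, with moduli $\theta_1,\theta_2$, and let their gradients be Lipschitz on bounded sets.

\begin{algorithm}\label{alg}
Fix $(x_0,y_0)\in\dom L$, a nonnegative sequence $\omega$, and real numbers $\alpha_{ik},\beta_{ik}\in[-\omega_i,\omega_i]$ for $1\le i\le k$. For $k=0,1,\dots$, select
$$
\begin{cases}
\begin{aligned}
x_{k+1}\in\argmin_x\Big\{&f(x)+\langle x,\nabla_xQ(x_k,y_k)\rangle+D_{\phi_1}(x,x_k)\\
&+\textstyle\sum_{i=1}^k\alpha_{ik}\langle x,x_{k-i}-x_{k-i+1}\rangle\Big\},\\
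y_{k+1}\in\argmin_y\Big\{&g(y)+\langle y,\nabla_yQ(x_{k+1},y_k)\rangle+D_{\phi_2}(y,y_k)\\
&+\textstyle\sum_{i=1}^k\beta_{ik}\langle y,y_{k-i}-y_{k-i+1}\rangle\Big\}.
\end{aligned}
\end{cases}
$$
\end{algorithm}

Both objectives are proper, lower semicontinuous and coercive, so minimizers exist.

\begin{remark}
If $\omega_i=0$ for $i\ge3$, we recover \eqref{GZ} with the initialization $(x_{-2},y_{-2})=(x_{-1},y_{-1})=(x_0,y_0)$ of \cite{GZ}. If $\omega=0$ and the kernels are multiples of $\|\cdot\|^2$, we recover PALM with constant step sizes. The choice $\alpha_{ik}=\beta_{ik}=ci^{-\gamma}$ gives inertia with power-law memory.
\end{remark}

\begin{Assumption}\label{A1}
There are $\rho_1,\rho_2>0$ such that, for all $k\ge0$,
\begin{align*}
Q(x_{k+1},y_k)\le{}&Q(x_k,y_k)+\langle\nabla_xQ(x_k,y_k),x_{k+1}-x_k\rangle\\
&+D_{\phi_1}(x_{k+1},x_k)-\tfrac{\rho_1}2\|x_{k+1}-x_k\|^2,\\
Q(x_{k+1},y_{k+1})\le{}&Q(x_{k+1},y_k)+\langle\nabla_yQ(x_{k+1},y_k),y_{k+1}-y_k\rangle\\
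&+D_{\phi_2}(y_{k+1},y_k)-\tfrac{\rho_2}2\|y_{k+1}-y_k\|^2 .
\end{align*}
\end{Assumption}

Under the hypotheses of \cite{GZ}, the descent lemma gives Assumption \ref{A1} with $\rho_i=\theta_i-L_i^+$.

We measure the size of a schedule $\alpha=(\alpha_{ik})$ by a quadratic form. For a finitely supported real sequence $u$, let
$$q_\alpha(u)=2\sum_{k\ge1}\sum_{i=1}^k\alpha_{ik}\,u_{k+1}u_{k+1-i},$$
and define
$$\lambda(\alpha)=\lim_{K\to\infty}\ \sup\Big\{q_\alpha(u):\ \sum_ku_k^2=1,\ u_k=0\text{ for }k\le K\Big\}.$$
The supremum is nonincreasing in $K$, so the limit exists. We define $\lambda(\beta)$ in the same way. By Cauchy--Schwarz,
\begin{equation}\label{crude}
\max\{\lambda(\alpha),\lambda(\beta)\}\le2\|\omega\|_1 .
\end{equation}
For summable $\omega$, $\lambda(\alpha)$ is the top of the essential spectrum of the symmetric matrix of $q_\alpha$, although we use only its definition.

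\begin{Assumption}\label{A2}
(i) (Spectral condition.) $\lambda(\alpha)<\rho_1$ and $\lambda(\beta)<\rho_2$.

(ii) (Memory condition.) $\|\omega\|_\B<\infty$.
\end{Assumption}

For the rest of this section, $z_k=(x_k,y_k)$ is generated by Algorithm \ref{alg}. We write $d_k=(d_k^x,d_k^y)=z_k-z_{k-1}$, $\Delta_k=\|d_k\|$, and
$$\mu_{k+1}=(\mu_{k+1}^x,\mu_{k+1}^y)=\Big(\sum_{i=1}^k\alpha_{ik}d^x_{k+1-i},\ \sum_{i=1}^k\beta_{ik}d^y_{k+1-i}\Big).$$
Then
\begin{equation}\label{mu}
\|\mu_k\|\le\sum_{j<k}\omega_{k-j}\Delta_j .
\end{equation}

\begin{lemma}\label{energy}
Let Assumptions \ref{A1} and \ref{A2} hold. Then $\sum_k\Delta_k^2<\infty$, $\sum_k\|\mu_k\|^2<\infty$, and $L(z_k)$ has a finite limit $L^*$. Moreover, there are $a>0$ and $K_0$ such that
\begin{equation}\label{tail}
a\sum_{k>s}\Delta_k^2\le L(z_s)-L^*+\sum_{k>s}\sum_{j\le s}\omega_{k-j}\Delta_j\Delta_k\qquad(s\ge K_0).
\end{equation}
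\end{lemma}

\begin{proof}
Comparing $x_k$ with $x_{k-1}$ in the subproblem that defines $x_k$ gives
$$f(x_k)+\langle d_k^x,\nabla_xQ(z_{k-1})\rangle+D_{\phi_1}(x_k,x_{k-1})\le f(x_{k-1})+\langle\mu_k^x,d_k^x\rangle .$$
Add this, its analogue for $y_k$, and the two inequalities of Assumption \ref{A1}. The result is
\begin{equation}\label{one}
L(z_k)+\tfrac{\rho_1}2\|d_k^x\|^2+\tfrac{\rho_2}2\|d_k^y\|^2\le L(z_{k-1})+\langle\mu_k,d_k\rangle .
\end{equation}
By the spectral condition, there are $a>0$ and $K_0$ such that
$$q_\alpha(u)\le(\rho_1-2a)\sum_ku_k^2,\qquad q_\beta(u)\le(\rho_2-2a)\sum_ku_k^2$$
whenever $u$ has finite support in $(K_0,\infty)$.

Let $t>s\ge K_0$, and sum \eqref{one} over $s<k\le t$. Split each $\mu_k$ into the terms containing $d_j$ with $j>s$ and those with $j\le s$. In each coordinate, the terms of the first kind add up to $\frac12q_\alpha(u)$ or $\frac12q_\beta(u)$, where $u$ is that coordinate of $(d_k)_{s<k\le t}$, extended by zero. Therefore
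\begin{equation}\label{window}
L(z_t)+a\sum_{k=s+1}^t\Delta_k^2\le L(z_s)+\sum_{k=s+1}^t\sum_{j\le s}\omega_{k-j}\Delta_j\Delta_k .
\end{equation}
The double sum is at most $\|\omega\|_2(\sum_{j\le s}\Delta_j)(\sum_{k=s+1}^t\Delta_k^2)^{1/2}$. Since $L$ is bounded below, fixing $s$ and letting $t\to\infty$ shows that $\Delta\in\ell^2$.

By \eqref{mu} and Young's inequality, $\sum_k\|\mu_k\|^2<\infty$, so $\sum_k|\langle\mu_k,d_k\rangle|<\infty$. By \eqref{one}, $L(z_k)-\sum_{j\le k}\langle\mu_j,d_j\rangle$ is nonincreasing, and it is bounded below. Hence $L(z_k)$ converges. Letting $t\to\infty$ in \eqref{window} proves \eqref{tail}.
\end{proof}

\begin{lemma}\label{subgrad}
Let Assumptions \ref{A1} and \ref{A2} hold. For every bounded set $V$ there is $b>0$ such that
\begin{equation}\label{rel}
\dist(0,\partial L(z_k))\le b\Delta_k+\|\mu_k\|\qquad\text{whenever }k\ge1\text{ and }z_k\in V .
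\end{equation}
\end{lemma}

\begin{proof}
Put $\phi(z)=\phi_1(x)+\phi_2(y)$. The optimality conditions of the two subproblems show that $\partial L(z_k)$ contains
$$\nabla Q(z_k)-\big(\nabla_xQ(z_{k-1}),\nabla_yQ(x_k,y_{k-1})\big)-\nabla\phi(z_k)+\nabla\phi(z_{k-1})+\mu_k .$$
The sequence $\Delta$ is bounded. So for $z_k\in V$, the points $z_k$, $z_{k-1}$ and $(x_k,y_{k-1})$ lie in a fixed bounded set, on which $\nabla Q$ and $\nabla\phi$ are Lipschitz.
\end{proof}

\begin{lemma}\label{cluster}
Let Assumptions \ref{A1} and \ref{A2} hold. Every cluster point $z^*$ of $\{z_k\}$ satisfies $L(z^*)=L^*$ and $0\in\partial L(z^*)$. If $L$ is coercive, then $\{z_k\}$ is bounded.
\end{lemma}

\begin{proof}
Let $z_{k_j}\to z^*=(x^*,y^*)$. Comparing $x_k$ with $x^*$ in its subproblem gives
$$f(x_k)\le f(x^*)+\langle x^*-x_k,\nabla_xQ(z_{k-1})-\mu_k^x\rangle+D_{\phi_1}(x^*,x_{k-1}).$$
Since $\Delta_k\to0$ and $\mu_k\to0$, we get $\limsup_jf(x_{k_j})\le f(x^*)$. Lower semicontinuity then gives $f(x_{k_j})\to f(x^*)$. The same argument applies to $g$, so $L(z^*)=\lim_jL(z_{k_j})=L^*$. Criticality follows from \eqref{rel} and the closedness of $\partial L$. The last claim holds because $\{L(z_k)\}$ is bounded.
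\end{proof}

We can now prove the main convergence theorem.

\begin{theorem}\label{main}
Let $\{z_k\}$ be generated by Algorithm \ref{alg} under Assumptions \ref{A1} and \ref{A2}. Suppose that one of the following holds:
\begin{itemize}
\item[\rm(a)] $\{z_k\}$ is bounded and $L$ has the KL property at each cluster point;
\item[\rm(b)] $L$ has the KL property at some cluster point of $\{z_k\}$, and $\omega_i=O(i^{-\gamma})$ for some $\gamma>\frac32$.
\end{itemize}
Then $\sum_k\|z_{k+1}-z_k\|<\infty$, and $\{z_k\}$ converges to a critical point of $L$.
\end{theorem}

\begin{proof}
By Lemma \ref{cluster}, it suffices to prove finite length. For $K\ge K_0$ and $k\ge1$, set
$$\Delta^K_k=\Delta_{K+k},\qquad F^K_k=L(z_{K+k})-L^*,\qquad e^K_k=\sum_{j=1}^K\omega_{K+k-j}\Delta_j .$$
Writing $\omega^{(j)}=(\omega_{i+j})_{i\ge1}$, we have
\begin{equation}\label{eK}
\|e^K\|_\B\le\sum_{j=1}^K\Delta_j\|\omega^{(K-j)}\|_\B\le\|\omega\|_\B\sum_{j=1}^K\Delta_j<\infty .
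\end{equation}
By \eqref{tail}, the sequences $\Delta^K,F^K,e^K$ satisfy (H1). By \eqref{mu} and \eqref{rel}, the corresponding quantity $G_s$ is at least $\dist(0,\partial L(z_{K+s}))$ whenever $z_{K+s}\in V$.

(a) Let $V$ be a bounded set containing the sequence. The set of cluster points is compact, and $L=L^*$ on it. Take $\varphi$ and $U$ from Lemma \ref{unif}, and fix $\eta\in(0,\eta_0)$. For $K$ large, all $k\ge K$ satisfy $z_k\in U$ and $L(z_k)-L^*\le\eta$. Then \eqref{KL} gives (H2) with $\bar s=\infty$, and Lemma \ref{key}(i) gives finite length.

(b) By Lemma \ref{beur}, $\|\omega^{(j)}\|_\B=O(\sum_{i>j}i^{-\gamma})=O((j+1)^{1-\gamma})$, which is square summable in $j$. The convolution of two $\ell^2$ sequences tends to zero. Hence the first inequality in \eqref{eK} shows that $\|e^K\|_\B\to0$ as $K\to\infty$.

Let $z^*$ be the given cluster point, and let $U$ and $\varphi$ be as in Definition \ref{KLdef}. Let $V\subset U$ be an open ball with center $z^*$ and radius $r$. This fixes $b$, and hence the constant $C$ of Lemma \ref{key}. Choose $\eta\in(0,\eta_0)$ with $C\varphi(\eta)<r/4$. Then choose $K\ge K_0$ such that
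$$\|z_K-z^*\|<\frac r2,\qquad\sup_kF_k^K\le\eta,\qquad C\big(\|\Delta^K\|_2+\|e^K\|_\B\big)<\frac r4 .$$
Let $\bar s=\inf\{s\ge1:z_{K+s}\notin V\}$. Then (H2) holds, and Lemma \ref{key}(i) gives $\sum_{k=1}^{\bar s}\Delta_k^K<r/2$. If $\bar s$ were finite, this would imply $z_{K+\bar s}\in V$. So $\bar s=\infty$, and the length is finite.
\end{proof}

\begin{theorem}\label{rate}
In the setting of Theorem \ref{main}, suppose that $\omega_i=O(i^{-\gamma})$ with $\gamma>1$. Suppose also that $L$ has the KL property at the limit $z^*$ with $\varphi(u)=cu^{1-\vartheta}$, $0\le\vartheta<1$. Then $\|z_k-z^*\|=O(k^{-\nu})$, where
$$\nu=\gamma-1\ \text{ if }\vartheta\le\tfrac12,\qquad\nu=\min\Big\{\gamma-1,\frac{1-\vartheta}{2\vartheta-1}\Big\}\ \text{ if }\vartheta>\tfrac12 .$$
\end{theorem}

\begin{proof}
For a fixed large $K$, the shifted sequences above satisfy Assumption \ref{abs} with this $\varphi$ and $\bar s=\infty$, and $e_k^K=O(k^{-\gamma})$. If $\vartheta>\frac12$, apply Lemma \ref{key}(ii). If $\vartheta\le\frac12$, the KL property also holds with every exponent $\vartheta'\in(\frac12,1)$. Choose one with $\frac{1-\vartheta'}{2\vartheta'-1}\ge\gamma-1$.
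\end{proof}

The exponent $\frac{1-\vartheta}{2\vartheta-1}$ is the usual one for methods without memory \cite{ABRS}. The exponent $\gamma-1$ cannot be improved. To see this, take $l=1$, $Q=0$, $g=\iota_{\{0\}}$, $f(x)=(|x|-1)_+$, $\phi_1(x)=x^2/2$ and $x_0=2$. Let the only nonzero coefficients be $\alpha_{kk}=ck^{-\gamma}$, with $c>0$ small. Then $x_1=1$ and $x_{k+1}=x_k-ck^{-\gamma}$ for $k\ge1$.

\begin{remark}[Comparison with \cite{GZ}]\label{compare}
\leavevmode
\begin{itemize}
\item[(i)] For \eqref{GZ} we may take $\omega=(\alpha_1,\alpha_2,0,\dots)$. By \eqref{crude}, condition \eqref{GZcond} implies Assumption \ref{A2}. Moreover, $H(z,z,z)=L(z)$ and $\partial H(z,z,z)=\partial L(z)\times\{0\}\times\{0\}$. So the KL property of $H$ at $(z^*,z^*,z^*)$ implies that of $L$ at $z^*$. The convergence theorem of \cite{GZ} is thus a special case of Theorem \ref{main}(b).

\item[(ii)] In \eqref{GZ}, let $\alpha_{1k}=c>0$ for $k\equiv1\pmod 6$ and $\alpha_{2k}=c$ for $k\equiv4,5\pmod6$. Let the other $\alpha_{ik}$ vanish, and let $\beta=\alpha$. The form $q_\alpha$ couples the disjoint pairs $\{1,2\}$, $\{3,5\}$, $\{4,6\}$ and their translates by multiples of $6$. Hence $\lambda(\alpha)=c$. Theorem \ref{main} requires $c<\rho$, whereas \eqref{GZcond} requires $c<\rho/4$.

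\item[(iii)] For constant, absolutely summable coefficients $\alpha_{ik}=\alpha_i$ of any sign, Parseval's identity gives $\lambda(\alpha)=2\max_t\sum_i\alpha_i\cos(it)$. For two steps this is
$$\lambda(\alpha)=\begin{cases}2(|\alpha_1|+\alpha_2),&\alpha_2\ge-|\alpha_1|/4,\\ 2|\alpha_2|+\alpha_1^2/(4|\alpha_2|),&\alpha_2<-|\alpha_1|/4.\end{cases}$$
For example, $\alpha_2=-\alpha_1/\sqrt8$ allows every $\alpha_1\in[0,\rho_1/\sqrt2)$.

\item[(iv)] If $\omega$ is nonincreasing, Lemma \ref{beur} and \eqref{crude} show that the single inequality $2\sum_i\omega_i<\min\{\rho_1,\rho_2\}$ implies Assumption \ref{A2}. This includes tails as heavy as $1/(i\log^2i)$.
\end{itemize}
\end{remark}

\section{Examples and exactness of the conditions}

The first two examples prove the following characterization.

\begin{theorem}\label{iff}
Let $\rho>0$, and let $\omega$ be a nonnegative sequence. The following are equivalent.
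\begin{itemize}
\item[\rm(i)] For every problem \eqref{MP} in which $L$ is a KL function, and all kernels and coefficients $|\alpha_{ik}|,|\beta_{ik}|\le\omega_i$, every bounded sequence generated by Algorithm \ref{alg} that satisfies Assumption \ref{A1} with $\rho_1=\rho_2=\rho$ has finite length.
\item[\rm(ii)] $2\sum_i\omega_i<\rho$ and \eqref{mem} holds.
\end{itemize}
\end{theorem}

\begin{proof}
By \eqref{crude} and Theorem \ref{main}(a), (ii) implies (i). Multiplying $L$, the kernels and the coefficients by one positive number leaves the iterates unchanged, so for the converse we may take $\rho=1$. If (ii) fails, then Proposition \ref{weight} or Proposition \ref{helix} below contradicts (i).
\end{proof}

In both propositions we take $Q=0$, $g=\iota_{\{0\}}$, $\beta=0$ and $\phi_i=\frac12\|\cdot\|^2$. Assumption \ref{A1} then holds with $\rho_1=\rho_2=1$, and the algorithm reads
\begin{equation}\label{prox}
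x_{k+1}\in\argmin_xJ_k(x),\qquad J_k(x)=2f(x)+\|x-\hat x_k\|^2,\qquad\hat x_k=x_k+\mu_{k+1}^x .
\end{equation}

\subsection{The total weight}

\begin{proposition}\label{weight}
If $2\sum_i\omega_i\ge1$, there are a semi-algebraic $f$ with compact domain in $\R$ and coefficients $|\alpha_{ik}|\le\omega_i$ for which \eqref{prox} has a run of infinite length.
\end{proposition}

\begin{proof}
After decreasing $\omega$, we may assume $\sum_i\omega_i=\frac12$. Choose $p$ with $\omega_p>0$, and let $x_0=1+1/\omega_p$. Define $f(x)=-x^2/2$ on $[-1,1]$, $f(x_0)=x_0^2$, and $f=+\infty$ elsewhere. If $0<\hat x_k\le x_0$, the minimizer of $J_k$ is $1$. If $\hat x_k=0$, every point of $[-1,1]$ is a minimizer.

Use no inertia for $k<p$, so that $x_1=\dots=x_p=1$. At $k=p$ use only $\alpha_{pp}=\omega_p$, which gives $\hat x_p=0$. Define $r_0=1$ and
\begin{equation}\label{renew}
r_j=\sum_{i=1}^j\omega_i(r_{j+1-i}+r_{j-i}),\qquad j\ge1 .
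\end{equation}
This determines $r_j$ because $\omega_1\le\frac12$. Inductively, $0\le(1-\omega_1)r_j\le\omega_1+2\sum_{i\ge2}\omega_i=1-\omega_1$, so $r_j\in[0,1]$.

For $k=p+j$ with $j\ge1$, let $\alpha_{ik}=(-1)^i\omega_i$ if $i\le j$, and $\alpha_{ik}=0$ otherwise. The choice $x_{p+j}=(-1)^jr_j$ gives $\mu^x_{p+j+1}=(-1)^{j+1}r_j$ by \eqref{renew}. Thus $\hat x_{p+j}=0$ for all $j$, and this choice is a run of \eqref{prox}. Summing \eqref{renew} shows that $S=\sum_{j\ge1}r_j$ satisfies $S=\frac12(2S+1)$, so $S=\infty$. Since $\Delta_{p+j}=r_j+r_{j-1}$, the length is infinite.
\end{proof}

\subsection{The memory condition}

In the next example only the first step is remembered. Its repeated effect raises the objective by just enough to pay for a slow rotation that never ends.

\begin{proposition}\label{helix}
Suppose that $2\sum_i\omega_i<1$ and $\|\omega\|_\B=\infty$. Let $\alpha_{kk}=\omega_k$, and $\alpha_{ik}=0$ for $i<k$. There are a KL function $f$ with compact domain in $\R^4$ and a point $x_0$ such that every subproblem \eqref{prox} has a unique solution and the cluster points of $\{x_k\}$ form a circle.
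\end{proposition}

\begin{proof}
\emph{The speeds.} Put
$$v_j=\frac1{10}\min\Big\{\frac1j,\ \Big(\sum_{i\ge j}\frac{\omega_i^2}{i}\Big)^{1/2}\Big\},\qquad j\ge1 .$$
This sequence is positive and nonincreasing. Exchanging the order of summation gives
\begin{equation}\label{budget}
\sum_{j>k}v_j^2\le\frac1{100}\sum_{i>k}\omega_i^2\qquad(k\ge0).
\end{equation}
Also $2^nv_{2^n}\ge\frac1{10}\min\{1,2^{(n-1)/2}B_n(\omega)\}$. By Lemma \ref{beur} and Cauchy condensation, $\sum_jv_j=\infty$.

\emph{The function.} Let $t_k=\sum_{j\le k}v_j$ and $s_k=\sum_{j\le k}\omega_j$, with $t_0=0$. Let $\Gamma(t)=(\cos t,\sin t,e^{-t/2})$, and define
$$x_0=(\Gamma(0),-2),\qquad x_1=(\Gamma(0),-1),\qquad P_k=(\Gamma(t_k),s_k)\quad(k\ge1).$$
Since $t_k\to\infty$ and $v_k\to0$, the cluster set of $\{P_k\}$ is the circle $\Sigma=\{(\cos t,\sin t,0,\|\omega\|_1):t\in\R\}$. Set $f(x_0)=2$, $f(x_1)=1$, $f=0$ on $\Sigma$,
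$$2f(P_k)=\frac32\sum_{j>k}v_j^2-\sum_{j>k}\omega_j^2,$$
and $f=+\infty$ elsewhere. By \eqref{budget}, $-\frac14\le2f(P_k)\le0$, and clearly $f(P_k)\to0$. So $f$ is continuous on its compact domain. Every point of the domain outside $\Sigma$ is isolated, and $f$ takes no value in $(0,1)$. Hence at each point of the domain one can choose $U$ and $\eta_0$ so that no $z$ is subject to \eqref{KL}. Thus $f$ is a KL function, and so is $L$.

\emph{The run.} We have $J_0(x_1)=3$, $J_0(x_0)=4$, and $J_0\ge4-\frac14$ elsewhere. The first step therefore goes to $x_1$, and $x_1-x_0=(0,0,0,1)$.

We prove by induction that $x_{k+1}=P_k$ for $k\ge1$. Given the earlier iterates, $\hat x_k=(\Gamma(t_{k-1}),\hat s_k)$, where $\hat s_1=s_1-1$ and $\hat s_k=s_k$ for $k\ge2$. Write $J_k(P_i)=A_i+A_i'$, with
$$A_i=\frac32\sum_{j>i}v_j^2+\|\Gamma(t_i)-\Gamma(t_{k-1})\|^2,\qquad A_i'=(s_i-\hat s_k)^2-\sum_{j>i}\omega_j^2 .$$
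The sequence $A_i'$ is nondecreasing for $i\ge k$. For $1\le i<k$,
$$A_i'-A_k'=\Big(\sum_{i<j\le k}\omega_j\Big)^2-\sum_{i<j\le k}\omega_j^2\ge0 .$$
So $A_i'\ge A_k'$ for all $i$. Since $\|\Gamma'\|^2\le\frac54$ on $[0,\infty)$,
\begin{equation}\label{Ak}
A_k<\frac32\sum_{j\ge k}v_j^2\le\frac{0.03}{k}.
\end{equation}
We check that $A_i>A_k$ for $i\ne k$.
\begin{itemize}
\item If $i<k$, this follows from the first inequality in \eqref{Ak}.
\item Suppose $i>k$ and $t_i-t_{k-1}>1$. Since $t_{k-1}\le\ln k$, the third coordinate of $\Gamma$ gives $A_i\ge e^{-t_{k-1}}(1-e^{-1/2})^2\ge0.15/k>A_k$.
\item Suppose $i>k$ and $t_i-t_{k-1}\le1$, and put $h=t_i-t_k$. For $t,t'\in[t_{k-1},t_i]$ we have $\langle\Gamma'(t),\Gamma'(t')\rangle\ge\cos1>\frac12$. Integration over $[t_{k-1},t_i]^2\setminus[t_{k-1},t_k]^2$ gives
$$\|\Gamma(t_i)-\Gamma(t_{k-1})\|^2-\|\Gamma(t_k)-\Gamma(t_{k-1})\|^2>\frac{h^2}2+hv_k\ge\frac32\sum_{k<j\le i}v_j^2,$$
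which is the claim.
\end{itemize}
Hence $J_k(P_i)>J_k(P_k)$ for $i\ne k$. The gap in the second case is uniform in $i$, so by continuity $J_k>J_k(P_k)$ on $\Sigma$ as well. Finally, $J_k(P_k)<1.03$, while $J_k\ge2$ at $x_0$ and $x_1$. Thus $P_k$ is the unique minimizer.
\end{proof}

\subsection{A semi-algebraic example}

The function in Proposition \ref{helix} is not semi-algebraic, and it satisfies the KL inequality vacuously. The loss of finite length does not depend on these features. Condition \eqref{mem} holds if $\sum_{i\ge N}\omega_i^2=O(N^{-1}\log^{-2-\delta}N)$ for some $\delta>0$. The next example misses this bound only by the logarithmic factor.

\begin{proposition}\label{semialg}
For every $\delta>0$ there are a coercive semi-algebraic problem with $l=m=1$ and convex $f,g$, and a sequence $\omega$ with
$$\sum_i\omega_i<\delta,\qquad\sum_{i\ge N}\omega_i^2=O(1/N),$$
such that Algorithm \ref{alg} has a bounded run of infinite length that satisfies Assumption \ref{A1} with $\rho_1=\rho_2=8$.
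\end{proposition}

\begin{proof}
Let $\chi(u)=(3u-u^3)/2$ for $|u|\le1$, and $\chi(u)=\operatorname{sign}u$ otherwise. Put $Q(x,y)=x^4\chi(y/x^2)$ for $x\neq0$, and $Q(0,y)=0$. With $u=y/x^2$,
$$\nabla Q(x,y)=\big(x^3(4\chi(u)-2u\chi'(u)),\ x^2\chi'(u)\big).$$
The function $\chi'$ is Lipschitz and vanishes outside $[-1,1]$. So $\nabla Q$ is continuous, and its piecewise derivatives are bounded when $x$ is bounded. Let $M$ be a Lipschitz constant of $\nabla Q$ on $[0,1]\times\R$, and take $\phi_i=\frac\theta2|\cdot|^2$ with $\theta=M+8$.

Let $h_j=4/j^2$ and fix an integer $J\ge2$. Take
$$f=\iota_{[0,1]},\qquad g(y)=\theta(|y|-h_J)_+,\qquad(x_0,y_0)=(1/J,\ h_J+1).$$
Assumption \ref{A1} holds with $\rho_i=8$. Only coefficients $\beta_{kk}$ will be nonzero. As long as $x_k,x_{k+1}\in(0,1)$ and $x_k^2,x_{k+1}^2\le|y_k|$, we have
$$x_{k+1}=x_k-\operatorname{sign}(y_k)\,4x_k^3/\theta,\qquad\nabla_yQ(x_{k+1},y_k)=0 .$$
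In particular $y_1=h_J$ and $y_1-y_0=-1$. For $k\ge1$ we then have $y_{k+1}=y_k-\beta_{kk}/\theta$, provided this value lies in $[-h_J,h_J]$. Thus $\beta_{kk}$ lets us prescribe $y_{k+1}$.

Proceed in rounds $j=J,J+1,\dots$. In round $j$, hold $y=h_j$ until $x\le1/(2j)$. Then switch to $y=-h_j$ and hold it until $x\ge1/j$. Then switch to $h_{j+1}$. At the end of the round, $x\le j^{-1}(1+\frac12j^{-2})<2/(j+1)$. By induction, $1/(4j)\le x<2/j$ throughout round $j$, so the formulas above remain valid.

Each $x$-step of round $j$ has size at least $4(4j)^{-3}/\theta$. The round therefore lasts $O(j^2)$ iterations and ends by iteration $O(j^3)$. It uses two nonzero coefficients, each of absolute value at most $2\theta h_j$. With $\omega_k=|\beta_{kk}|$ we obtain $\sum_i\omega_i=O(1/J)$, which is less than $\delta$ for large $J$. For some $c>0$ we also obtain
$$\sum_{i\ge N}\omega_i^2=O\Big(\sum_{j\ge cN^{1/3}}j^{-4}\Big)=O(1/N).$$
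Round $j$ contributes at least $1/(2j)$ to the length, so the total length is infinite.
\end{proof}

\subsection{Periodic schedules}

Call $\alpha$ \emph{periodic} if there is $P\ge1$ such that $\alpha_{i,k+P}=\alpha_{ik}$ for all $k\ge i$. Constant coefficients are the case $P=1$. For each periodic schedule, the threshold in Assumption \ref{A2}(i) cannot be raised. In the construction, the second block serves as a clock that allows the first block only one move at a time.

\begin{theorem}\label{periodic}
Let $\theta_i>L_i^+\ge0$, $\rho_i=\theta_i-L_i^+$ and $\phi_i=\frac{\theta_i}2\|\cdot\|^2$ for $i=1,2$, and let $\|\omega\|_1<\infty$. Suppose that $\alpha$ is periodic with $\lambda(\alpha)>\rho_1$, or that $\beta$ is periodic with $\lambda(\beta)>\rho_2$. Then, in suitable dimensions, there are functions $f,g$ with finite domains, a quadratic $Q$ whose partial gradients are $L_1^+$- and $L_2^+$-Lipschitz in their own blocks, and a starting point, such that every subproblem has a unique solution and $\{z_k\}$ is eventually periodic and does not converge.
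\end{theorem}

\begin{proof}
Suppose first that $\alpha$ is periodic and $\lambda(\alpha)>\rho_1$.

\emph{A periodic motion that gains energy.} Choose $u$ supported in some $[1,D]$ with $q_\alpha(u)>\rho_1\sum_ku_k^2$. Let $p>D$ be a multiple of $P$. Define $\delta_k$ for $k\in\mathbb Z$ by $\delta_k=u_k$ for $1\le k\le p$ and $\delta_{k+p}=-\delta_k$. Then $\xi_k=\sum_{j=1}^k\delta_j$, $k\ge0$, is $2p$-periodic. Put
$$I_{k+1}=\delta_{k+1}\sum_{i=1}^k\alpha_{ik}\delta_{k+1-i}-\frac{\rho_1}2\delta_{k+1}^2\qquad(k\ge0).$$
Extend $\alpha_{ik}$ periodically to all $k$, and let $\bar I_{k+1}$ be the same expression with the sum taken over all $i\ge1$. The sequence $\bar I$ is $p$-periodic, $I_k-\bar I_k\to0$, and
$$\sum_{k=1}^p\bar I_k\ge\frac12\Big(q_\alpha(u)-\rho_1\sum_ku_k^2\Big)-\|u\|_1\|u\|_\infty\sum_{i>p-D}\omega_i .$$
Fix $p$ so large that the right side is positive, and let $4\varepsilon>0$ be the mean of $\bar I$. Choose $K$ with $I_k\ge\bar I_k-\varepsilon$ for $k>K$. Define $E_0=0$ and
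$$E_k-E_{k-1}=\begin{cases}I_k-3\varepsilon,&1\le k\le K,\\ \bar I_k-4\varepsilon,&k>K.\end{cases}$$
Then $E_{k+2p}=E_k$ for $k\ge K$, and
\begin{equation}\label{gain}
E_{k+1}-I_{k+1}\le E_k-3\varepsilon\qquad(k\ge0).
\end{equation}

\emph{The problem.} Identify $k$ with $k+2p$ for all $k\ge K$, and write $[k]$ for the class of $k\ge0$. There are $m=K+2p$ classes, and $[k+1]\ne[k]$. Index an orthonormal basis $\mathbf e_{[k]}$ of $\R^m$ by these classes. For $\tau\in(0,1]$, put
$$X_k=(\xi_k,\tau\mathbf e_{[k]})\in\R^{1+m},\qquad Y_k=\tau\mathbf e_{[k]}\in\R^m .$$
Let $A$ be the $m\times m$ matrix with $A_{[k],[k]}=E_k$, $A_{[k+1],[k]}=E_{k+1}+\varepsilon$, and all other entries equal to a number $\Lambda$. For $x=(\xi,w)\in\R\times\R^m$, set
$$Q(x,y)=\frac{L_1^+}2\|x\|^2+\tau^{-2}\langle w,Ay\rangle,\quad f(x)=\iota_{\{X_k:k\ge0\}}(x)-\frac{L_1^+}2\|x\|^2,\quad g=\iota_{\{Y_k:k\ge0\}} .$$
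The partial gradients of $Q$ have Lipschitz constants $L_1^+$ and $0$ in their own blocks.

\emph{The run.} Start at $(X_0,Y_0)$, and suppose that $z_j=(X_j,Y_j)$ for $j\le k$. The $O$-terms below are uniform in $k$, $\tau$ and $\Lambda$. Up to an additive constant, the objective of the $x$-subproblem at $X_j$ is
$$A_{[j],[k]}+\frac{\rho_1}2\|X_j-X_k\|^2-\langle\mu^x_{k+1},X_j-X_k\rangle .$$
At $X_k$ this equals $E_k$. At $X_{k+1}$ it equals $E_{k+1}+\varepsilon-I_{k+1}+O(\tau^2)$, which is at most $E_k-2\varepsilon+O(\tau^2)$ by \eqref{gain}. At every other point of $\dom f$ it is $\Lambda+O(1)$. So for small $\tau$ and large $\Lambda$, the unique minimizer is $X_{k+1}$.

The objective of the $y$-subproblem at $Y_j$ is then $A_{[k+1],[j]}+O(\tau^2)$. For large $\Lambda$, the diagonal entry of row $[k+1]$ is smaller than every other entry of that row by at least $\varepsilon$. So for small $\tau$, the unique minimizer is $Y_{k+1}$. This completes the induction.

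If instead $\beta$ is periodic and $\lambda(\beta)>\rho_2$, exchange the roles of the two blocks. The clock is now updated first and does not move in the first iteration. The same estimates give $y_k=X_k$ and $x_{k+1}=Y_k$ for $k\ge0$, starting from $x_0=Y_0$.
\end{proof}

\section{Conclusion}

The convergence theorem of Guo and Zhao extends to inertia of unbounded depth, and Theorem \ref{iff} identifies all coefficient bounds that guarantee finite length on KL problems. For an individual schedule, the bound on the total weight can be replaced by a spectral condition, whose threshold is exact for periodic schedules. We have not settled the case of equality for a prescribed periodic schedule, and we do not claim that the spectral condition is necessary for nonperiodic ones. We also leave open whether, for semi-algebraic problems, $2\sum_i\omega_i<\rho$ alone implies convergence of bounded runs; by Proposition \ref{semialg}, it does not imply finite length.

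\end{document}
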